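# The Interpolation Error of Multi-Head Attention with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can a linear probe fit its targets from the output of an Attention layer? When the number $n$ of tokens is proportional to their dimension $p$, Liao et al. (2025) computed the limiting error of one entry-wise head. Their query–key matrix is the identity plus rank one, their noise is isotropic, and their nonlinearity has no constant or quadratic Hermite component.

We obtain a deterministic equivalent for several heads and a skip connection, with arbitrary bounded weight matrices, arbitrary bounded noise covariance and a general centered nonlinearity. For smooth nonlinearities the approximation error is $n^{-1/2+o(1)}$. For centered targets we also treat Softmax and ReLU heads. As a consequence, on centered targets such a layer with $p$ outputs never fits better than ordinary least squares in the limit.

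## 1 Introduction

Attention mixes tokens with weights computed from the same tokens. The data therefore enter three times, as keys, queries and values, and they are also correlated with the targets. Random matrix theory has given exact learning curves for many simpler feature maps, but this repeated dependence lies outside its classical models.

Liao, Liu, Hou, Zou and Ling (2025, Theorem 1) found the interpolation error of a single entry-wise head with $W_K^\top W_Q=I_p+w_Kw_Q^\top$. Under that assumption the Attention matrix is close to a symmetric kernel matrix plus a term of rank three. The reduction is lost for an ordinary head, whose query–key matrix has rank $d<p$ and is far from symmetric. Their conditions on the nonlinearity exclude the exponential and ReLU. They leave several heads and skip connections for future work.

This paper handles these cases together. We show that the nonlinear remainder of each head is an integral operator of norm about $1/n$. This is small enough for a single leave-one-out argument to analyze the whole layer.

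### 1.1 Our Contribution

1. Theorem 1 gives the interpolation error for general weights, covariance and number of heads, with an essentially optimal rate. It imposes no condition on the Hermite coefficients of positive order.
2. Theorem 2 covers Softmax and uncentered nonlinearities when the targets are centered. Its formula does not depend on the laws of the noise and the targets.
3. Proposition 2 shows that, in the setting of Theorem 2, no choice of weights beats least squares. Proposition 3 shows that, for uncentered targets, the third moment of the noise affects the limit.

### 1.2 Related Work

**Random matrix analyses of Attention.** The closest work is Liao et al. (2025), whose problem and error criterion we adopt. Hayase, Collins and Karakida (2026) prove Gaussian equivalence for the singular values of a Softmax matrix. Hayase and Karakida (2026) extend it to multi-head outputs and deduce learning curves from the spectrum. Both papers take deterministic orthogonal tokens and Gaussian query and key weights. Here the weights are deterministic and the targets depend on the random tokens, so the spectrum does not determine the error. Our removal of the Softmax normalizer, and our derivative bound for quadratic forms, parallel steps of Hayase and Karakida (2026).

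**Kernel random matrices.** The splitting of an inner-product kernel into a linear part and a Wigner-like part goes back to Cheng and Singer (2013); see also Do and Vu (2013) and Lu and Yau (2022). Fan and Montanari (2019) identified the rank-two term produced by the second Hermite coefficient. Norm bounds through conditional correlation matrices appear, for example, in Mao and Muthukumar (2026).

**Linearization and Dyson equations.** We rely on the uniqueness theorem of Helton, Rashidi Far and Speicher (2007) and on the Fock space model of operator-valued semicircular elements (Speicher, 1998). Reading an approximate solution as an exact solution at a shifted argument is due to Haagerup and Thorbjørnsen (2005). Triangular linearizations were developed by Anderson (2013) and by Erdős, Krüger and Nemish (2020). Latourelle-Vigeant and Paquette (2023) treat correlated linearizations with a Gaussian source.

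*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec t$, or $X=O_\prec(t)$, if $\|X\|\le n^\epsilon t$ is overwhelming for every $\epsilon>0$, uniformly in any indices. Constants $C$ do not depend on $n$.

## 2 Setup and Preliminaries

**Definition 1 (Tokens).** The columns of $X\in\mathbb R^{p\times n}$ are
$$x_i=y_i\mu+\Sigma^{1/2}\mathbf z_i=R\zeta_i,\qquad R=[\mu,\ \Sigma^{1/2}],\qquad \zeta_i=(y_i,\mathbf z_i)\in\mathbb R^{1+p}.$$
The targets $y_i$ and the entries of the $\mathbf z_i$ are all independent. The targets have a fixed sub-exponential law with $\mathbb Ey^2=1$. The noise entries have a fixed sub-exponential law with mean $0$, variance $1$ and third moment $\kappa$.

Thus $\mathbb E\zeta\zeta^\top=I$. Coordinates of $\zeta$ are numbered from $0$. We put $Z=[\zeta_1,\dots,\zeta_n]/\sqrt n$. For a function $\psi$ we put $\hat\psi=(\psi(\zeta_i))_{i\le n}/\sqrt n$, which defines in particular $\hat y$ and $\hat 1$.

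**Definition 2 (Attention layer and interpolation error).** Fix $H$ and $\gamma>0$. Head $h\le H$ has scores $s_{h,ij}=x_i^\top W_{K,h}^\top W_{Q,h}x_j/\sqrt p$. It is either *entry-wise* or *normalized*:
$$[K_h]_{ij}=\frac{f_h(s_{h,ij})}{\sqrt p}\qquad\text{or}\qquad [K_h]_{ij}=\frac n{\sqrt p}\,\frac{f_h(s_{h,ij})}{\sum_l f_h(s_{h,lj})}.$$
In the second case $f_h\ge0$ and $0/0=0$; Softmax is $f_h=\exp$. A head is *self-masked* if every $f_h(s_{h,ii})$ is replaced by $0$. The rescaled output is
$$F=\frac1{\sqrt n}\Big(W_0X+\sum_{h=1}^HW_{V,h}XK_h\Big)\in\mathbb R^{q\times n}.$$
The probe minimizes $\|\hat y-F^\top w\|^2+\gamma\|w\|^2$. The interpolation error is the first term at the minimizer:
$$E_{\rm A}=\gamma^2\,\hat y^\top(F^\top F+\gamma I)^{-2}\hat y .$$

Concatenation of heads and output projections are absorbed in the $W_{V,h}$. With $B_h=R^\top W_{K,h}^\top W_{Q,h}R$, the scores are $\zeta_i^\top B_h\zeta_j/\sqrt p$. We drop $h$ when discussing one head. For $\xi\sim\mathcal N(0,1)$ and the monic Hermite polynomials $\mathrm{He}_k$, set
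$$\sigma^2=\|B\|_F^2/p,\qquad a_k=\sigma^{-k}\,\mathbb E[\mathrm{He}_k(\xi)f(\sigma\xi)],\qquad \tilde f(t)=f(t)-a_0-a_1t .$$

**Assumption 1 (Dimensions and weights).** We have $1/C\le p/n\le C$, $q\le Cn$ and $\sigma_h\ge1/C$. The quantities $\mu$, $\Sigma$, $W_0$, $W_{V,h}$ and $W_{K,h}^\top W_{Q,h}$ are deterministic, with norms at most $C$.

**Assumption 2 (Nonlinearities).** Each $f=f_h$, which may depend on $n$, satisfies one of the following.

- **(S)** $f\in C^6$ and $|f^{(k)}(t)|\le Ce^{C|t|}$ for $0\le k\le6$.
- **(K)** $f$ is continuous and $f''$ is a measure. On $[-t,t]$, the quantities $|f|$, $|f'|$ and the total variation of $f''$ are at most $Ce^{Ct}$.

Unless the head is self-masked, $f(s_{ii})\prec1$. A normalized head has $a_0\ge1/C$, and we rescale its $f$ so that $a_0=1$.

**Remark 1 (Scope).** Condition (K) allows kinks, as in ReLU and in clipped linear or exponential functions. The condition on $f(s_{ii})$ holds for bounded $f$. It holds for $\exp$ and ReLU when $\operatorname{tr}B\le C\sqrt p$, because $|s_{ii}-\operatorname{tr}B/\sqrt p|\le(\log n)^{2/3}$ is overwhelming by the sub-exponential Hanson–Wright inequality (Götze, Sambale and Sinulis, 2021). Some condition is needed: for $W_K^\top W_Q=\Sigma=I$, unmasked Softmax makes each token attend almost only to itself.

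## 3 Main Technical Results

We first linearize one head, then give a deterministic equivalent for the linearized layer, and finally return to $E_{\rm A}$. For each head define
$$u(\zeta)=\frac{a_2(\|B^\top\zeta\|^2-\|B\|_F^2)}{2\sqrt p},\qquad v(\zeta)=\frac{a_2(\|B\zeta\|^2-\|B\|_F^2)}{2\sqrt p},$$
$$\theta=\sqrt p\,a_0+\frac{a_3\kappa^2}{6p}\sum_{k,l}B_{kl}^3,\qquad \tau=\frac{a_1\operatorname{tr}B}p .$$
We write $P\simeq Q$ if $\|P-Q\|\prec n^{-1/2}$ when all heads satisfy (S), and $\|P-Q\|\to0$ in probability otherwise.

**Lemma 1 (Linearization of a head).** *Under Assumptions 1–2, an entry-wise head satisfies*
$$K\simeq\frac np\big(a_1Z^\top BZ+\hat u\hat1^\top+\hat1\hat v^\top+\theta\,\hat1\hat1^\top\big)-\tau I+N .$$
*Here $N_{ij}=\mathbf 1_{i\ne j}\,g^\circ(\zeta_i,\zeta_j)/\sqrt p$, for the kernel $g^\circ$ constructed in Appendix A.2. Moreover $\|N\|\prec1$, and the integral operator $T$ with kernel $g^\circ$ on $L^2(\mathrm{law}(\zeta))$ has norm $\prec1/n$.*

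For a normalized head, $N_h$ denotes this matrix for its entry-wise version.

We absorb the low-rank terms by adding coordinates to the tokens. A *lift* is a vector $\varphi(\zeta)\in\mathbb R^{p'}$ of polynomials of degree at most two, with $\mathbb E\varphi\varphi^\top=I$, that consists of $\zeta$ followed by at most $2H+1$ further entries. Given a lift and matrices $A_h\in\mathbb R^{p'\times p'}$ of bounded norm, put
$$\Phi=[\varphi(\zeta_1),\dots,\varphi(\zeta_n)]/\sqrt n,\qquad V_h=[W_{V,h}R,\ 0],\qquad V_0=[W_0R,\ 0]-\sum_h\tau_hV_h,$$
$$F^\circ=V_0\Phi+\sum_hV_h\Phi\,(\Phi^\top A_h\Phi+N_h).$$

**Definition 3 (Dyson system).** Split $\mathbb R^{q+2p'}$ into blocks of sizes $q,p',p'$, and let $e$ be the first basis vector of the third block. For $1\le h\le H$ set
$$U_0=[0,I,0],\qquad U_h=[0,0,A_h],\qquad U_{H+h}=[V_h^\top,0,0],$$
$$D(z)=\begin{pmatrix}-zI&0&V_0\\0&0&-I\\V_0^\top&-I&0\end{pmatrix},\qquad \Lambda(z)=\begin{pmatrix}-z&0&0\\0&0&-I_H\\0&-I_H&0\end{pmatrix}.$$
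Let $(\xi_h,\xi_h')_{h\le H}$ be centered and jointly Gaussian, with
$$\mathbb E\xi_h\xi_l=\mathbb E\xi'_h\xi'_l=\operatorname{tr}(B_hB_l^\top)/p,\qquad \mathbb E\xi_h\xi_l'=\operatorname{tr}(B_hB_l)/p.$$
In the standard basis $\mathsf e_0,\dots,\mathsf e_{2H}$, put $Y=\sum_h\big(\tilde f_h(\xi_h)\mathsf e_h\mathsf e_0^\top+\tilde f_h(\xi_h')\mathsf e_0\mathsf e_h^\top\big)$. The system for the matrices $M$ and $m$ is
$$\begin{aligned}M^{-1}&=D(z)-\mathrm i\eta I-\sum_{k,l=0}^{2H}m_{kl}U_k^\top U_l,\\ m^{-1}&=\Lambda(z)-\mathrm i\eta I-\Big[\tfrac1n\operatorname{tr}(U_kMU_l^\top)\Big]_{k,l}-\tfrac np\,\mathbb E[YmY^\top].\end{aligned}\tag{1}$$

Substituting the first line into the second leaves one equation for a symmetric matrix $m$ of size $2H+1$.

**Proposition 1 (Deterministic equivalent for the linearized layer).** *Let Assumptions 1–2 hold, and let $z$ range over a compact subset of the upper half-plane.*

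*(a) For $\eta>0$, system (1) has a unique solution with positive definite imaginary parts. As $\eta\downarrow0$ it converges to a solution $(M(z),m(z))$ at $\eta=0$, which is analytic in $z$ and bounded uniformly in $n$.*

*(b) Let $(w,r)$ solve $F^\circ r=zw$ and $F^{\circ\top}w-zr=\hat y$. Then $\hat y^\top r=e^\top M(z)e+O_\prec(n^{-1/2})$. Under (K) there is an additional deterministic error $o(1)$, uniform in $z$.*

*(c) If $\psi$ is a polynomial of degree at most two with $\mathbb E\psi^2\le C$, then*
$$|\hat\psi^\top r|+|\hat\psi^\top\Phi^\top V_h^\top w|+|\hat\psi^\top(\Phi^\top A_h\Phi+N_h)r|\prec n^{-1/2}+\|\mathbb E[\psi\varphi]\| .$$

Define
$$\bar\ell(\gamma)=-\mathrm i\sqrt\gamma\;e^\top M(\mathrm i\sqrt\gamma)\,e,\qquad \bar E=\bar\ell(\gamma)-\gamma\,\bar\ell'(\gamma).\tag{2}$$

**Theorem 1 (Interpolation error for arbitrary weights).** *Let Assumptions 1–2 hold, with entry-wise heads satisfying $a_{h,0}=O(p^{-1/2})$. Take a lift whose span contains $1$ and all $u_h,v_h$, and define $A_h$ by the almost sure identity*
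$$\varphi(\zeta)^\top A_h\varphi(\zeta')=\tfrac np\big(a_{h,1}\zeta^\top B_h\zeta'+u_h(\zeta)+v_h(\zeta')+\theta_h\big).$$
*Then $E_{\rm A}-\bar E\to0$ in probability. If all heads satisfy (S), then $E_{\rm A}-\bar E\prec n^{-1/2}$.*

**Theorem 2 (Softmax and universality).** *Let Assumptions 1–2 hold. Suppose that $\mathbb Ey=0$ and that $\kappa a_{h,2}=O(p^{-1/2})$ for each entry-wise head. Suppose also that either*

*(i) all heads are entry-wise with $a_{h,0}=O(p^{-1/2})$, or*

*(ii) $\|\sum_ha_{h,0}W_{V,h}R\|_F^2\ge n/C$.*

*Then the conclusions of Theorem 1 hold with $\varphi=\zeta$ and $A_h=\frac np a_{h,1}B_h$.*

Theorem 2 places no condition on $\kappa$ or $a_2$ for Softmax heads. The exponent $1/2$ in Theorem 1 cannot be improved in general: for $F=0$, the error $\|\hat y\|^2$ already fluctuates at that scale unless $y^2$ is constant.

**Remark 2 (The setting of Liao et al.).** Take $H=1$, $W_0=0$, $W_V=\Sigma=I$ and $W_K^\top W_Q=I+w_Kw_Q^\top$. Then $\sigma^2=1+O(1/p)$, so their centering gives $a_0=O(1/p)$. Their $f$ is bounded at $+\infty$, so $f(s_{ii})\prec1$. Theorem 1 therefore covers their model whenever $f$ satisfies (K). Their statement lists no regularity condition, but their proof Taylor-expands a smooth $f$.

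**Remark 3 (One head).** Let $H=1$, $P=I+m_{01}A_1$ and $S=V_0-m_{12}V_1A_1+\frac{m_{02}}{m_{00}}V_1P$. Eliminating the second and then the first block in (1) gives
$$e^\top Me=\bigg[\Big(\frac{P^\top P}{m_{00}}-m_{11}A_1^\top A_1+S^\top\Big(zI+\big(m_{22}-\tfrac{m_{02}^2}{m_{00}}\big)V_1V_1^\top\Big)^{-1}S\Big)^{-1}\bigg]_{00}.\tag{3}$$
The last term of (1) involves only the two sums $\sum_{k\ge2}a_k^2t^k/k!$, at $t=\operatorname{tr}(BB^\top)/p$ and at $t=\operatorname{tr}(B^2)/p$. They coincide for symmetric $B$.

## 4 Interpolation Error: General Attention versus Linear Regression

Liao et al. (2025) observe that Attention aligned with the signal can have a smaller error than ridge regression with the same $\gamma$. The next result limits this advantage.

**Proposition 2 (Least squares is a lower bound).** *Under the hypotheses of Theorem 2, with $\Sigma$ invertible,*
$$E_{\rm A}\ \ge\ \frac{(1-q/n)_+}{1+\mu^\top\Sigma^{-1}\mu}-o_{\mathbb P}(1).$$

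For $q=p$, the first term on the right is the expected training error of ordinary least squares on Gaussian tokens and targets. Alignment, additional heads and Softmax can thus offset the shrinkage caused by $\gamma$, but they cannot improve on removing it.

For uncentered targets, the low-rank terms in Theorem 1 cannot all be dropped.

**Proposition 3 (Effect of skewed noise).** *In the setting of Remark 2, take $\mu=w_K=w_Q=0$, $y\equiv1$ and $f=\tanh$. If $\kappa=0$, then $\liminf_n\bar E>0$. If $\kappa\neq0$, then $\limsup_n\bar E\le C\kappa^{-4}$, with $C$ independent of the noise law.*

The formula of Liao et al. (2025) does not involve $\kappa$. It should therefore be read with an additional hypothesis, such as centered targets or symmetric noise.

## 5 Conclusion and Perspectives

One equation of size $2H+1$ determines the interpolation error of an Attention layer with general weights. Our results require independent tokens and a fixed $\gamma>0$, and they treat normalized or uncentered heads only for centered targets. The ridgeless case, causal masks and temporally correlated tokens are not addressed here.

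## References

- G. W. Anderson (2013). Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Ann. Probab.* 41.
- Z. Bai, J. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices.* Springer.
- S. Boucheron, O. Bousquet, G. Lugosi, P. Massart (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.
- L. Chen, L. Goldstein, Q.-M. Shao (2011). *Normal Approximation by Stein's Method.* Springer.
- X. Cheng, A. Singer (2013). The spectrum of random inner-product kernel matrices. arXiv:1202.3155.
- Y. Do, V. Vu (2013). The spectrum of random kernel matrices: universality results for rough and varying kernels. arXiv:1206.3763.
- L. Erdős, T. Krüger, Y. Nemish (2020). Local laws for polynomials of Wigner matrices. arXiv:1804.11340.
- Z. Fan, A. Montanari (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173.
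- F. Götze, H. Sambale, A. Sinulis (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electron. J. Probab.* 26.
- U. Haagerup, S. Thorbjørnsen (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.
- T. Hayase, B. Collins, R. Karakida (2026). Gaussian equivalence for self-attention: asymptotic spectral analysis of attention matrix. AISTATS; arXiv:2510.06685.
- T. Hayase, R. Karakida (2026). Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.
- J. W. Helton, R. Rashidi Far, R. Speicher (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*.
- H. Latourelle-Vigeant, E. Paquette (2023). Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194.
- Z. Liao, J. Liu, T. Hou, D. Zou, Z. Ling (2025). On the interpolation error of nonlinear Attention versus linear regression. arXiv:2506.18656; UAI 2026.
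- Y. M. Lu, H.-T. Yau (2022). An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.
- C. Mao, V. Muthukumar (2026). Recovery of latent inner products from an anisotropic Gaussian random geometric graph. arXiv:2607.23723.
- R. Speicher (1998). Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. *Mem. AMS* 627.
- J. Tropp (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

## A Mathematical Proofs

Every variable to which we apply an expectation below has $L^k$ norm at most $C_kn^C$ for all $k$. For such variables, $X\prec n^{-a}$ is equivalent to $\|X\|_{L^k}\prec n^{-a}$ for all $k$. In particular, $\prec$ passes to conditional expectations.

### A.1 Useful Lemmas

**Lemma 2 (Standard tools).**

*(a) A polynomial $\psi(\zeta)$ of degree at most two satisfies $\|\psi\|_{L^k}\le C_k\|\psi\|_{L^2}$. Also $\operatorname{Var}(\zeta^\top Q\zeta)\le C\|Q\|_F^2$.*

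*(b) (Efron–Stein; Boucheron et al., 2005.) Let $\Psi$ be a function of independent variables, and let $\Delta_j\Psi$ be its change when the $j$th is resampled. For $k\ge2$,*
$$\|\Psi-\mathbb E\Psi\|_{L^k}\le C_k\Big\|\Big(\sum_j|\Delta_j\Psi|^2\Big)^{1/2}\Big\|_{L^k}.$$

*(c) (Tropp, 2011.) If $Q_j$ is an adapted sequence of positive semidefinite $d\times d$ matrices with $\|Q_j\|\le\varrho$, then*
$$\mathbb P\Big(\Big\|\sum_jQ_j\Big\|>2\sum_j\|\mathbb E_{j-1}Q_j\|+\varrho t\Big)\le de^{-t}.$$

*(d) (Helton et al., 2007, Theorem 2.1.) Let $\mathcal S$ be a positivity-preserving linear map on matrices, and let $\operatorname{Im}\Theta$ be negative definite. Then $\mathbf M^{-1}=\Theta-\mathcal S[\mathbf M]$ has exactly one solution with $\operatorname{Im}\mathbf M$ positive definite.*

*(e) (Lindeberg.) Let $\Psi:\mathbb R^2\to\mathbb R$ have derivatives up to order three uniformly $\prec1$. Let $b,b'$ be independent of $\zeta$, with entries $\prec n^{-1/2}$ and Gram matrix $Q+O_\prec(n^{-1/2})$, where $Q$ is a covariance matrix. Then*
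$$\mathbb E_\zeta\Psi(\zeta^\top b,\zeta^\top b')=\mathbb E\Psi(\mathcal N(0,Q))+O_\prec(n^{-1/2}).$$
*This remains true if some coordinates of $\zeta$ are made standard Gaussian, or boundedly many are omitted.*

For (a), decompose $\psi$ orthogonally into a constant, centered one-variable terms and a multilinear form in the centered coordinates. Then apply Burkholder's inequality twice, using that the laws are fixed. Part (c) follows from Tropp's trace supermartingale and $\log\mathbb E_{j-1}e^{Q_j/\varrho}\le2\mathbb E_{j-1}Q_j/\varrho$. For (e), remove coordinate $0$, replace the others by Gaussians one at a time, and interpolate the covariance.

Applying (c) to $\varphi(\zeta_i)\varphi(\zeta_i)^\top/n$, truncated at norm $n^\epsilon$, gives $\|Z\|\le\|\Phi\|\prec1$. We also have $\|Z\|=O_{\mathbb P}(1)$, since the entries have finite fourth moments (Bai and Silverstein, 2010).

### A.2 Proof of Lemma 1

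Let $\zeta'$ be an independent copy of $\zeta$, with expectation $\mathbb E'$. Put $b=B\zeta'/\sqrt p$ and $s=\zeta^\top b$. Lemma 2(a) gives
$$\|b\|_\infty\prec n^{-1/2},\qquad \|b\|^2-\sigma^2\prec n^{-1/2}.$$
When a coordinate $k$ is resampled, $\delta_k$ denotes its change, so $\max_k|\delta_k|\prec1$.

**Step 1: regularization.** Let $L=(\log n)^{2/3}$. By Bernstein's inequality given $\zeta'$, the event $|s|\le L$ is overwhelming. Off the diagonal we may therefore replace $\tilde f$ by $g_0=\tilde f\,\chi(\cdot/L)$, where $\chi$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

Under (S), set $g=g_0$. Under (K), we have $g_0(t)=\int c(\omega)e^{\mathrm i\omega t}d\omega$ with $|c(\omega)|\le e^{CL}\min(1,\omega^{-2})$. We then let $g$ be the part of this integral over $|\omega|\le\Omega:=\exp((\log n)^{3/4})$.

In both cases $\|g^{(k)}\|_\infty\prec1$ for $k\le6$. Gaussian decay in $t$ and in $\omega$ shows that
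$$\big(\mathbb Eg^{(k)}(\sigma\xi)\big)_{k=0,1,2,3}=(0,0,a_2,a_3)+O(n^{-10}).$$
Furthermore, $\|(g-\tilde f)(\sigma\xi)\|_{L^2}$ is $O(n^{-10})$ under (S) and $o(1)$ under (K). Define
$$g^\circ(\zeta,\zeta')=g(s)-\mathbb E_\zeta g(s)-\mathbb E'g(s)+\mathbb Eg(s).$$

**Step 2: high frequencies under (K).** Let $\phi$ be the characteristic function of $(\zeta_1-\zeta_2)^\top B(\zeta_3-\zeta_4)/\sqrt p$. Given $\zeta_3,\zeta_4$, it is a product of squared moduli of coordinate characteristic functions, so $\phi\ge0$. Put $\ell_0=n^{0.48}$. On an overwhelming event all arguments in this product are $o(1)$ for $|\omega|\le\ell_0$. Hence
$$\phi(\omega)\le e^{-\sigma^2\omega^2/2}+n^{-10}\qquad(|\omega|\le\ell_0).$$
We now use Wiener's argument for positive definite functions. The triangle $(1-|\omega|/\ell_0)_+$ has a nonnegative Fourier transform. Its integral against any translate of $\phi$ is therefore at most its integral against $\phi$, which is $O(1)$. For every interval $J$ of length $\ell_0$ we get $\int_J\phi\le C$, and so $\int_J\phi^{1/4}\le C\ell_0^{3/4}$.

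Let $P_\omega=[\mathbf 1_{i\ne j}e^{\mathrm i\omega s_{ij}}]$. Column $j$ of its upper triangle has squared norm at most $n$. Its second-moment matrix given $\zeta_1,\dots,\zeta_{j-1}$ has diagonal entries at most $1$, and off-diagonal entries of mean square at most $\phi(\omega)$. The expected norm of that matrix is at most $1+n\phi^{1/2}$. Applying Lemma 2(c) to both triangles gives $\mathbb E\|P_\omega\|\le C(\sqrt{n\log n}+n\phi^{1/4})$. Thus
$$\frac1{\sqrt p}\,\mathbb E\big\|[\mathbf 1_{i\ne j}(g_0-g)(s_{ij})]\big\|\le e^{CL}\Big(\frac{\sqrt{\log n}}\Omega+\sqrt n\,\ell_0^{-5/4}\Big)\to0 .$$

**Step 3: conditional means.** Lemma 2(e) gives
$$\mathbb E_\zeta g'(s)\prec n^{-1/2},\qquad \mathbb E_\zeta g^{(k)}(s)-a_k\prec n^{-1/2}\quad(k=2,3).\tag{4}$$
By the first bound, applied without coordinate $0$, deleting that coordinate changes $\mathbb E_\zeta g(s)$ by $O_\prec(1/n)$.

Replace the remaining coordinates by Gaussians one at a time. By Taylor's formula, step $k$ contributes $\frac\kappa6b_k^3\,\mathbb E_\zeta g'''(s_k)+O_\prec(n^{-2})$, where $s_k$ is the hybrid sum without coordinate $k$. The estimate (4) also holds for $s_k$. Finally, the first two derivatives of $t\mapsto\mathbb Eg(\sqrt t\,\xi)$ are $\frac12\mathbb Eg''$ and $\frac14\mathbb Eg^{(4)}$. Therefore
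$$\mathbb E_\zeta g(s)=\frac{a_2}2(\|b\|^2-\sigma^2)+\frac{\kappa a_3}6\sum_kb_k^3+O_\prec(1/n).$$

The mean of $\sum_kb_k^3$ is $\kappa p^{-3/2}\sum_{k,l}B_{kl}^3+O(1/n)$, since $\sum_k|B_{k0}|\le C\sqrt p$. Resampling $\zeta'_l$ changes this sum by
$$3\delta_lp^{-1/2}\sum_kB_{kl}b_k^2+O_\prec(n^{-3/2}).$$
The squares of these changes add up to $O_\prec(p^{-1}\sum_kb_k^4+n^{-2})=O_\prec(n^{-2})$. By Lemma 2(b), the sum is within $O_\prec(1/n)$ of its mean.

The same argument applies with $B^\top$. Since $\mathbb Eu=\mathbb Ev=0$, we obtain
$$a_0+g(s)=g^\circ(\zeta,\zeta')+\frac{u(\zeta)+v(\zeta')+\theta}{\sqrt p}+O_\prec(1/n).\tag{5}$$
In particular $g^\circ-g(s)\prec n^{-1/2}$. The last term of (5) contributes to $K$ a matrix of Frobenius norm $\prec n^{-1/2}$. The diagonal entries on both sides of the expansion in Lemma 1 are $\prec n^{-1/2}$, by Assumption 2 and Lemma 2(a). This proves the expansion.

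**Step 4: the norm of $T$.** Fix $\epsilon>0$, and let $\lesssim$ hide factors $n^{C\epsilon}$. Since $T1=0$, it suffices to consider a centered $\psi_0$ with $\|\psi_0\|_{L^2}=1$. Let $\psi(\zeta')$ be its restriction to the overwhelming event where $\|b\|_\infty$ and the quantities in (4) are at most $n^{\epsilon-1/2}$ in modulus. Put $\Psi(\zeta)=\mathbb E'[g(s)\psi]$. Then $|\mathbb E\psi|\le n^{-10}$ and $\|T\psi_0\|_{L^2}^2=\operatorname{Var}\Psi+O(n^{-5})$.

By duality and Lemma 2(a), every $\rho(\zeta')\in L^2$ satisfies
$$\|\mathbb E'[b\rho]\|\le Cn^{-1/2}\|\rho\|_{L^2},\qquad \|\mathbb E'[(bb^\top-\mathbb Ebb^\top)\rho]\|_F\le Cn^{-1}\|\rho\|_{L^2}.\tag{6}$$
We apply the Efron–Stein variance bound three times.

First, let $\Psi_2=\mathbb E'[g''(s)\psi]$. Its mean is $\lesssim n^{-1/2}$ by (4). Its increments are $\delta_k\mathbb E'[g'''(s)b_k\psi]$, up to errors $\lesssim\delta_k^2/n$. By (6), $\mathbb E\Psi_2^2\lesssim1/n$. Since $\nabla^2\Psi=\mathbb E'[g''(s)bb^\top\psi]$ and $\|\mathbb Ebb^\top\|_F\le Cn^{-1/2}$, the second bound in (6) gives
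$$\mathbb E\|\nabla^2\Psi\|_F^2\lesssim n^{-2}.$$

Second, consider $\nabla\Psi=\mathbb E'[g'(s)b\psi]$. Its mean has norm $\lesssim1/n$, by (4) and (6). Its $k$th increment is $\delta_k$ times column $k$ of $\nabla^2\Psi$, plus $\mathbb E'[b\psi\rho_k]$ with $|\rho_k|\lesssim\delta_k^2/n$. By (6), this last vector has norm $\lesssim\delta_k^2n^{-3/2}$. Hence
$$\mathbb E\|\nabla\Psi\|^2\lesssim n^{-2}.$$

Third, $\Delta_k\Psi=\delta_k\partial_k\Psi+\frac12\delta_k^2\partial_k^2\Psi$, up to an error $\lesssim|\delta_k|^3n^{-3/2}$. Thus $\operatorname{Var}\Psi\lesssim n^{-2}$, and $\|T\|\prec1/n$.

**Step 5: the column of one token.** Let $\mathbf c_i$ stack $\varphi(\zeta_i)/\sqrt n$ and the $2H$ vectors $([N_h]_{ij})_{j\ne i}$ and $([N_h]_{ji})_{j\ne i}$. Let $\Upsilon$ be $n/p$ times the second-moment matrix of $(g_h(\xi_h),g_h(\xi'_h))_h$. Write $\mathbb E_i$ for integration over $\zeta_i$.

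**Lemma 3.** *Let the vector $x$ and the matrix $Q$ depend only on the other tokens and have norms $\prec1$. Then*
$$x^\top\mathbf c_i\prec n^{-1/2},\qquad \mathbf c_i^\top Q\mathbf c_i-\mathbb E_i\mathbf c_i^\top Q\mathbf c_i\prec n^{-1/2},$$
$$\mathbb E\big\|n\,\mathbb E_i\mathbf c_i\mathbf c_i^\top-I_{p'}\oplus(\Upsilon\otimes I_{n-1})\big\|_F^2\prec1 .$$

*Proof.* For the first two claims, set the extra entries of $\varphi$ to zero and replace $g^\circ$ by $g$. This changes $\mathbf c_i$, whose norm is $\prec1$, by $O_\prec(n^{-1/2})$. Each kernel block becomes $g(W\zeta_i)/\sqrt p$, where $W$ is independent of $\zeta_i$, has norm $\prec1$, and has entries $\prec n^{-1/2}$.

Let $\Delta$ be the matrix whose $k$th column $\Delta_k$ is the increment of the modified vector when coordinate $k$ of $\zeta_i$ is resampled. Its first block is $\operatorname{diag}(\delta_k)/\sqrt n$. Each kernel block is
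$$p^{-1/2}\operatorname{diag}(g'(W\zeta_i))\,W\operatorname{diag}(\delta_k)$$
plus a matrix with entries $\prec n^{-3/2}$. So $\|\Delta\|\prec n^{-1/2}$. The squared increments of the linear form add up to $\|\Delta^\top x\|^2\prec1/n$. Those of the quadratic form add up to at most
$$2\|\Delta^\top(Q+Q^\top)\mathbf c_i\|^2+2\sum_k|\Delta_k^\top Q\Delta_k|^2\prec1/n.$$
Now apply Lemma 2(b). For the original vector, $\|\mathbb E_i\mathbf c_i\|=\|\mathbb E\varphi\|/\sqrt n\le n^{-1/2}$, and the first two claims follow.

For the last claim, the $\varphi$–$\varphi$ block is exact. The remaining entries are of three kinds. Below, $T,T'$ range over the $T_h$ and their adjoints.

- The $\varphi$–kernel entries are $\sqrt{n/p}\,(T\varphi_k)(\zeta_j)$, with mean square at most $C\|T\|^2\prec n^{-2}$.
- Kernel–kernel entries with distinct token indices have mean square at most $C\|T'T^*\|_{\rm HS}^2\prec n^{-2}$.
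- The $O(n)$ entries with equal token indices are within $O_\prec(n^{-1/2})$ of those of $\Upsilon$, by (5) and Lemma 2(a),(e).

Summing over the entries proves the claim. ∎

Taking for $x$ a top eigenvector gives $\|\mathbb E_i\mathbf c_i\mathbf c_i^\top\|\prec1/n$. Column $i$ of the upper triangle of $N$ has norm at most $C\|g\|_\infty$. Its second-moment matrix given the earlier tokens is a principal submatrix of $\mathbb E_i\mathbf c_i\mathbf c_i^\top$. Lemma 2(c), applied to each triangle, gives $\|N\|\prec1$. This completes the proof of Lemma 1. ∎

### A.3 Proof of Proposition 1

**Linearization.** Index block rows by $(w,\lambda,\alpha)$ and block columns by $(r,\beta,\pi)$, where $\alpha=(\alpha_h)$ and $\beta=(\beta_h)$ lie in $(\mathbb C^n)^H$. Set
$$\mathcal L_0=\begin{pmatrix}0&(V_h\Phi)_h&V_0\\ \Phi&0&-I\\ (N_h)_h&-I&(\Phi^\top A_h)_h\end{pmatrix},\qquad \mathcal L=\begin{pmatrix}0&\mathcal L_0\\ \mathcal L_0^*&0\end{pmatrix}.\tag{7}$$
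Let $J$ be the projection onto $(w,r)$. The lower right corner of $\mathcal L_0$ has the form $\left(\begin{smallmatrix}0&-I\\-I&S\end{smallmatrix}\right)$, with inverse $\left(\begin{smallmatrix}-S&-I\\-I&0\end{smallmatrix}\right)$. The Schur complement of $\mathcal L-zJ$ on $(w,r)$ is a self-adjoint operator minus $z$. Hence
$$\|(\mathcal L-zJ)^{-1}\|\le C(1+\|\mathcal L\|)^4.\tag{8}$$
This bound uses only the positions of the blocks $0$ and $-I$. It therefore holds for every bounded operator with the same pattern.

Call $(w,\lambda,\pi)$ the *feature* coordinates, with subscript $f$. Token $i$ has the $2H+1$ coordinates $(r_i,(\alpha_{h,i})_h,(\beta_{h,i})_h)$. The vector $(\mathcal L-zJ)^{-1}e$ has the components $w,r$ of part (b), together with
$$\pi=\Phi r,\qquad\alpha_h=\Phi^\top V_h^\top w,\qquad\beta_h=(\Phi^\top A_h\Phi+N_h)r.\tag{9}$$
In particular, $e^\top(\mathcal L-zJ)^{-1}e=\hat y^\top r$.

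**Existence and stability.** Write (1) as
$$\mathbf M^{-1}=\mathbf D(z)-\mathrm i\eta-\mathcal S[\mathbf M],\qquad \mathbf M=M\oplus m,\quad \mathbf D=D\oplus\Lambda.$$
We have $\mathcal S[\mathbf M]=\sum_j\mathcal K_j\mathbf M\mathcal K_j^\top$, where the finitely many $\mathcal K_j$ are:

- the feature–token blocks $[U_0^\top x,\dots,U_{2H}^\top x]$, for $x$ in an orthonormal basis of $\mathbb R^{p'}$;
- their transposes, divided by $\sqrt n$;
- the coefficients of $\sqrt{n/p}\,Y$ in an $L^2$-orthonormal basis of the span of its entries.

Consider the rooted tree of words in the letters $j$. Let $\mathfrak t$ be the operator with block $\mathcal K_j$ in position (word, word followed by $j$). Then $\mathfrak t\mathfrak t^*=\mathcal S[I]\otimes1$, so $\|\mathfrak t\|\le C$. Let $\mathcal M(\Theta)$ be the root block of $(\Theta\otimes1+\mathfrak t+\mathfrak t^*)^{-1}$.

Every subtree is a copy of the whole tree. If $\operatorname{Im}\Theta$ is negative definite, the Schur formula therefore gives $\mathcal M(\Theta)^{-1}=\Theta-\mathcal S[\mathcal M(\Theta)]$. Since $\operatorname{Im}\mathcal M(\Theta)$ is positive definite, this is the unique solution in Lemma 2(d). It is block diagonal whenever $\Theta$ is.

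The $\mathcal K_j$ connect only the pairs $(\lambda,r)$, $(\alpha,\pi)$, $(w,\beta)$ and $(\alpha,r)$. So $\mathbf D(0)\otimes1+\mathfrak t+\mathfrak t^*$ has the pattern (7). By (8) and a Neumann series, $\mathcal M$ is analytic, bounded and $C$-Lipschitz on a ball of fixed radius $2c_0$ around $\mathbf D(z)$.

This proves (a), with $\mathbf M(z)=\mathcal M(\mathbf D(z))$. By uniqueness it also shows that, whenever $\operatorname{Im}\check{\mathbf M}$ is positive definite,
$$\big\|\check{\mathbf M}^{-1}-\mathbf D(z)+\mathrm i\eta+\mathcal S[\check{\mathbf M}]\big\|<\eta\le c_0\quad\Longrightarrow\quad\|\check{\mathbf M}-\mathbf M(z)\|\le C\eta.\tag{10}$$

Replacing $\tilde f_h$ by $g_h$ in $Y$ changes $\mathcal S$ by at most some $\delta>0$, which is $O(n^{-10})$ under (S) and $o(1)$ under (K). Apply (10) to the solution of the modified system, with $\eta$ a large constant multiple of $\delta$. This shows that $\mathbf M(z)$ changes by $O(\delta)$. From now on we make this replacement.

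**Leave-one-out estimates.** Fix a small $\epsilon>0$, and put $\eta=n^{-1/2+\epsilon}$ and $G=(\mathcal L-zJ-\mathrm i\eta)^{-1}$. Let $G^{(i)}$ be the corresponding inverse with token $i$ removed, padded with zeros. It is independent of $\zeta_i$. Both matrices have norm at most $1/\eta$, and norm $\prec1$ by (8).

Let $\iota_i$ embed the coordinates of token $i$. Let $\Xi_i$ be the block column of $\mathcal L$ for token $i$, with its diagonal block set to zero. Row $k$ of $\Xi_i^\top$ has feature part $\varphi(\zeta_i)^\top U_k/\sqrt n$. The block of $\Xi_i^\top$ for token $j$ is
$$\sum_h\big([N_h]_{ij}\mathsf e_h\mathsf e_0^\top+[N_h]_{ji}\mathsf e_0\mathsf e_h^\top\big).$$
So each column of $\Xi_i$ is the image of $\mathbf c_i$ under a bounded deterministic map. The Schur formulas read
$$G_{ii}^{-1}=\Lambda(z)-\mathrm i\eta-\Xi_i^\top G^{(i)}\Xi_i,\qquad G-G^{(i)}=(\iota_i-G^{(i)}\Xi_i)\,G_{ii}\,(\iota_i-G^{(i)}\Xi_i)^\top.\tag{11}$$

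Let $x,x'$ be deterministic unit feature vectors, and let $Q$ be a bounded deterministic matrix. For $\psi$ as in (c), consider
$$\tfrac1n\operatorname{tr}(QG),\qquad x'^\top Gx,\qquad \Gamma_\psi=\frac1{\sqrt n}\sum_i\psi(\zeta_i)\,G_{if}\,x\in\mathbb C^{2H+1}.\tag{12}$$
Replacing $G$ by $G^{(i)}$ makes each of these independent of $\zeta_i$. It changes each by $O_\prec(1/n)$. For the trace this holds because $G-G^{(i)}$ has bounded rank. For the other two it follows from (11) and the first bound of Lemma 3. By Lemma 2(b), all three are within $O_\prec(n^{-1/2})$ of their means.

Put $\check M=\mathbb EG_{ff}$, $\check m=\mathbb EG_{11}$ and $\check{\mathbf M}=\check M\oplus\check m$. The imaginary part of $\check{\mathbf M}$ is positive definite. Write $\mathbf D(z)-\mathrm i\eta-\mathcal S[\check{\mathbf M}]=\Theta_f\oplus\Theta_t$.

**The equation for $\check m$.** By Lemma 3 and $\|G^{(i)}\|_F\prec\sqrt n$, the matrix $\Xi_i^\top G^{(i)}\Xi_i$ equals the token block of
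$$\mathcal S\Big[G^{(i)}_{ff}\oplus\frac1n\sum_jG^{(i)}_{jj}\Big],$$
up to an error with $L^2$ norm $\prec n^{-1/2}$. That block involves only normalized traces, so its argument may be replaced by $\check{\mathbf M}$. Hence $\|\Theta_tG_{ii}-I\|_{L^2}\prec n^{-1/2}$. Taking expectations shows that $\|\Theta_t^{-1}\|\prec1$, and we conclude that
$$\Theta_t\check m-I\prec n^{-1/2},\qquad \|G_{ii}-\check m\|_{L^2}\prec n^{-1/2}.\tag{13}$$

**The equation for $\check M$.** By (11), $G_{if}x=-G_{ii}\Xi_i^\top G^{(i)}x$. Exchangeability, (13) and Lemma 3 give
$$\mathbb E\Gamma_\psi=-\check m\,\mathbb E\Big[\sqrt n\,\mathbb E_1[\psi(\zeta_1)\Xi_1^\top]\,G^{(1)}x\Big]+O_\prec(n^{-1/2}).$$
Row $l$ of $\sqrt n\,\mathbb E_1[\psi(\zeta_1)\Xi_1^\top]$ has feature part $\mathbb E[\psi\varphi]^\top U_l$. Its token part has mean squared norm at most $Cn\max_h\|T_h\|^2\prec1/n$. Therefore
$$\mathbb E[\Gamma_\psi]_k=-\sum_l\check m_{kl}\,\mathbb E[\psi\varphi]^\top U_l\check Mx+O_\prec(n^{-1/2}).\tag{14}$$

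With $\psi_k=\varphi^\top U_kx'$, the feature block of $(\mathcal L-zJ-\mathrm i\eta)G=I$ reads
$$x'^\top(D(z)-\mathrm i\eta)G_{ff}x+\sum_k[\Gamma_{\psi_k}]_k=x'^\top x.$$
Take expectations, and use (14) with $\mathbb E[\psi_k\varphi]=U_kx'$. The errors are uniform in $x,x'$, so $\|\Theta_f\check M-I\|\prec n^{-1/2}$.

**Conclusion.** We have shown that $\check{\mathbf M}^{-1}=\Theta_f\oplus\Theta_t+O_\prec(n^{-1/2})$. For large $n$ the error is smaller than $\eta$, so (10) gives $\|\check{\mathbf M}-\mathbf M(z)\|\le C\eta$. By (8), also $G-(\mathcal L-zJ)^{-1}\prec\eta$.

Since $\epsilon$ is arbitrary, the concentration of (12) proves (b). Together with (9) and (14), it proves (c). It also gives
$$\frac1n\sum_i[(\mathcal L-zJ)^{-1}]_{ii}\simeq m(z).\tag{15}$$
This completes the proof of Proposition 1. ∎

### A.4 Proof of Theorem 1

Let $E^\circ$ be the interpolation error of $F^\circ$, and put $\ell(\gamma)=\gamma\,\hat y^\top(F^{\circ\top}F^\circ+\gamma I)^{-1}\hat y$. Then $E^\circ=\ell-\gamma\ell'$. Since $r=z(F^{\circ\top}F^\circ-z^2I)^{-1}\hat y$, at $z=\mathrm i\sqrt\gamma$ we have
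$$\ell=-z\,\hat y^\top r,\qquad E^\circ=\gamma\|r\|^2.\tag{16}$$

We have $|\hat y^\top r|\le\|\hat y\|^2/\operatorname{Im}z$. Proposition 1(b) therefore holds in every $L^k$, uniformly on a small circle around $\mathrm i\sqrt\gamma$. Cauchy's formula transfers it to the derivative. Hence
$$E^\circ\simeq\bar E\tag{17}$$
for every lift and all bounded $A_h$.

In Theorem 1 the $A_h$ are bounded, because $\theta_h$ and the $L^2$ norms of $u_h,v_h$ are bounded. Lemma 1 says that $K_h\simeq\Phi^\top A_h\Phi-\tau_hI+N_h$. With the bounds on $\|Z\|$, this gives $F\simeq F^\circ$.

For every real $F$, the matrix $\mathcal H(F)=\left(\begin{smallmatrix}-z&F\\F^\top&-z\end{smallmatrix}\right)$ has an inverse of norm at most $\gamma^{-1/2}$ at $z=\mathrm i\sqrt\gamma$. The resolvent identity and (16) give $E_{\rm A}\simeq E^\circ$. ∎

### A.5 Proof of Theorem 2

Now $\Phi=Z$. Put $K_h^\circ=Z^\top A_hZ+N_h-\tau_hI$. We first show that
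$$K_h\simeq K_h^\circ+\hat1\rho_h^\top+d_h\hat1^\top,\qquad\|\rho_h\|\prec1,\qquad d_h=\tfrac n{\sqrt p}a_{h,0}\hat1+O_\prec(1).\tag{18}$$
For an entry-wise head this is Lemma 1, with $\rho_h=\frac np\hat v_h$ and $d_h=\frac np(\hat u_h+\theta_h\hat1)$.

For a normalized head, let $K^{\rm ew}$ be its entry-wise version, and let $\mathcal D=\operatorname{diag}\big(\frac1n\sum_lf(s_{lj})\big)_j$. Off the diagonal we may replace $f$ by $f\chi(\cdot/L)$, whose supremum and Lipschitz constant are $\prec1$. Condition on $\zeta_j$. Hoeffding's inequality puts $\mathcal D_{jj}$ within $O_\prec(n^{-1/2})$ of the conditional mean of one truncated term.

The Wasserstein Berry–Esseen bound states that a sum of independent centered variables $X_k$ with total variance one is within $C\sum_k\mathbb E|X_k|^3$ of $\mathcal N(0,1)$ in the distance $W_1$ (Chen et al., 2011). It shows that the conditional mean is $a_0+O_\prec(n^{-1/2})$. Thus $\mathcal D=I+O_\prec(n^{-1/2})$.

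Let $\Pi=I-\hat1\hat1^\top$. All column sums of $K_h$ equal $n/\sqrt p$, so
$$K_h=\tfrac n{\sqrt p}\hat1\hat1^\top+\Pi K^{\rm ew}\mathcal D^{-1}.$$
By Lemma 1, $\Pi K^{\rm ew}\simeq\Pi K_h^\circ+\frac np\Pi\hat u_h\hat1^\top$, and the right side has norm $\prec1$. This proves (18), with $\rho_h=-K_h^{\circ\top}\hat1$. It follows that
$$F\simeq F^\circ+\sum_hV_hZ\hat1\rho_h^\top+d\,\hat1^\top,\qquad d=\sum_hV_hZd_h .$$

Take $(w,r)$ from Proposition 1 at $z=\mathrm i\sqrt\gamma$. We have $\mathbb E\zeta=0$ and
$$\mathbb E[v\zeta_k]=\frac{a_2}{2\sqrt p}(B^\top B)_{kk}\,\mathbb E\zeta_k^3.$$
For entry-wise heads the hypothesis on $\kappa a_2$ gives $\|\mathbb E[v\zeta]\|=O(n^{-1/2})$, and likewise for $u$. Proposition 1(c) yields
$$|\hat1^\top r|+|\rho_h^\top r|+|w^\top V_hZ\hat1|\prec n^{-1/2}.\tag{19}$$

In case (i), Proposition 1(c) also gives $w^\top d\prec n^{-1/2}$, and $\|d\|\prec1$. Set $(w',r')=(w,r)$.

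In case (ii), put $\bar V=\sum_ha_{h,0}V_h$. The vector $\sqrt n\,Z\hat1$ has independent centered coordinates with unit variance and bounded moments. Burkholder's inequality gives $\|\bar VZ\hat1\|^2=\|\bar V\|_F^2/n+O_\prec(n^{-1/2})$. So $\|d\|\ge\sqrt n/C$ on an overwhelming event, while $w^\top d\prec1$ by (18) and (19). Let $w'$ and $r'$ be the orthogonal projections of $w$ onto $d^\perp$ and of $r$ onto $\hat1^\perp$. They are within $O_\prec(n^{-1/2})$ of $w$ and $r$, and the large term $d\,\hat1^\top$ contributes nothing to $\mathcal H(F)(w',r')$.

In both cases (19) gives $\mathcal H(F)(w',r')\simeq(0,\hat y)$. Since $\|\mathcal H(F)^{-1}\|\le\gamma^{-1/2}$, we get $\mathcal H(F)^{-1}(0,\hat y)\simeq(w,r)$. Equations (16) and (17) finish the proof. ∎

### A.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* In Theorem 2, $\bar E$ depends neither on the laws of the noise and the targets nor on self-masking. We may therefore evaluate it for Gaussian $\zeta$ and self-masked heads.

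In that model, $y_i$ is a linear function of $x_i$ plus a centered Gaussian residual. The residuals are independent of each other and of $X$, and have variance $(1+\mu^\top\Sigma^{-1}\mu)^{-1}$. The positive semidefinite matrix $\gamma^2(F^\top F+\gamma I)^{-2}$ is a function of $X$, and at least $n-q$ of its eigenvalues equal $1$. Hence
$$\mathbb EE_{\rm A}\ge\frac{(1-q/n)_+}{1+\mu^\top\Sigma^{-1}\mu}.$$
Since $E_{\rm A}\le\|\hat y\|^2$ is uniformly integrable, $\bar E=\mathbb EE_{\rm A}+o(1)$ in this model. Now apply Theorem 2 to the original model. ∎

*Proof of Proposition 3.* Here $u=v=0$, we may take $\varphi=\zeta$, and $A_1=\frac np\operatorname{diag}(\theta,a_1I_p)$ with $\theta=a_3\kappa^2/6$. Note that $a_3=\mathbb E[\xi\tanh''\xi]<0$.

Changing $\theta$ changes $\mathcal L$ by a matrix of bounded rank. By (8) and (15), we may thus compute $m$, up to $o(1)$, with $\theta=0$ and Gaussian noise. Evaluating the blocks in (15) at $z=\mathrm i\sqrt\gamma$ shows that $m_{01}$ is real up to $o(1)$, and that
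$$\frac{m_{00}}z\simeq\frac1n\operatorname{tr}(F^{\circ\top}F^\circ+\gamma I)^{-1},\qquad \frac{m_{11}}z\simeq\frac1{n^2}\operatorname{tr}\big(X^\top(F^\circ F^{\circ\top}+\gamma I)^{-1}X\big).$$
Both deterministic quantities stay away from zero, by Jensen's inequality, because $\|F^\circ\|_F^2=O_{\mathbb P}(n)$ and $\|Z\|=O_{\mathbb P}(1)$.

Column $0$ of the matrix $S$ in (3) vanishes, so
$$\frac1{\bar\ell}=\frac{(1+m_{01}\theta n/p)^2}{\gamma\,m_{00}/z}+\frac{m_{11}}z\Big(\frac{\theta n}p\Big)^2 .$$
Thus $\liminf\bar\ell>0$ when $\theta=0$, and $\limsup\bar\ell\le C\theta^{-2}$ otherwise. Finally, $\|\hat y\|=1$ implies $\ell^2\le E^\circ\le\ell$. Hence $\bar\ell^2-o(1)\le\bar E\le\bar\ell+o(1)$, which gives both claims. ∎
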